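\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{The effective sample size of a slowly mixing process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long the path of a Markov chain must be to generalize, for every
bounded loss class, as well as $m$ independent observations. The answer is
$m\tau_m$, where $\tau_m$ is essentially the largest excess time which the
chain spends in a set of stationary measure $1/m$. This length is at most a
constant times a sum, in which the mixing time occurs once and the other terms
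are exit times from smaller and smaller sets. The resulting bounds hold for the
ordinary empirical risk, on general state spaces, and without reversibility or
geometric assumptions. A weaker version holds for stationary processes which
are not Markov. We prove a converse for every individual finite chain: once a
set of small measure is discarded, the length $m\tau_m$ is also necessary, up
to factors depending only on the accuracy.
\end{abstract}

\section{Introduction}

For independent observations it is well understood how many are needed to make
the empirical risk uniformly close to the true risk over a loss class. If the
observations come from one trajectory of a process, we would like to know how
many independent observations the trajectory is worth, so that this knowledge
can be used.

The usual answer is $n/\tau$, for a path of length $n$ and mixing time $\tau$.
It is obtained by cutting the path into nearly independent blocks
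(\cite{yu}, \cite{mohri}), and in similar forms from regeneration times
(\cite{adamczak}, \cite{bertail}) or spectral gaps (\cite{paulin},
\cite{karagulyan}). A class of complexity $d$ then needs about $d\tau$
observations. For some processes this product is unavoidable (\cite{nagaraj}).
For linear systems (\cite{simchowitz}) and for the square loss
(\cite{ziemanntu}, \cite{ziemann}) mixing has been removed from the leading
term of the risk, but the general results for the square loss apply only after
a burn-in, which again multiplies dependence and complexity.

Maurer \cite{maurer} proposed that the mixing time should often enter only
additively, and that generalization is governed by recurrence more than by
mixing. His bounds replace the empirical risk by the maximal loss, and they are
useful when the data are so low dimensional that the path passes close to most
of the distribution. This leaves the question of which processes have an
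additive sample complexity for ordinary loss classes, and of what takes the
place of $d\tau$ in general. We answer it for Markov chains.

Here is the simplest version of the result. Let $P$ be a transition kernel with
invariant distribution $\pi$, and define
\begin{equation}\label{eq:taud}
\tau_d=\max\Big\{1,\ \sup_{x,\ell,A}\
\frac{\sum_{j=1}^{\ell}\big(P^j(x,A)-\pi(A)\big)}{1+d\,\pi(A)}\Big\},
\qquad \tau=\tau_0 .
\end{equation}
The numerator is the expected time spent in $A$ in excess of its stationary
share. The number $\tau$ is at most twice the total variation mixing time, and
we call it the mixing time. Let $\F$ be a class of $[0,1]$-valued functions
whose expected uniform deviation on $m$ independent observations is at most
$\sqrt{d/m}$ for every $m$, with $d\in\mathbb N$. Then, from any starting
state, with probability at least $1-\delta$,
\begin{equation}\label{eq:intro}
\sup_{f\in\F}\Big|\frac1n\sum_{t=1}^nf(X_t)-\pi f\Big|
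\le 40\sqrt{\frac{d\tau_d}{n}}+12\sqrt{\frac{\tau\ln(1/\delta)}{n}} .
\end{equation}
Moreover
\[
d\tau_d\le 4\,(\tau+e_2+e_3+\dots+e_d),
\]
where $e_k\ge1$ bounds the expected time to leave a set of measure at most
$1/k$. The classical bound amounts to replacing every $e_k$ by $\tau$. But a
chain which is slow because it rarely crosses between a few large regions
leaves small sets quickly. For the mean-field Ising model with $N$ spins at low
temperature, $\tau$ is exponential in $N$, and the product $d\tau$ improves to
$\tau+dN\ln N$.

There is also a converse, which concerns each chain individually. If the path
of a finite chain generalizes for all classes as well as $m$ independent
observations, then its length is at least of order $m\tau_m$, where $\tau_m$ is
computed with a small tolerance, outside a set of small measure. For transitive
chains no such modification is needed.

For the upper bounds we give up the temporal order of the observations, on
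which the empirical risk does not depend. A random subsample, viewed as an
unordered collection, can be nearly independent even if its consecutive members
are much less than a mixing time apart. The tool for such comparisons is the
soft local time method of Popov and Teixeira \cite{popov}. The closest earlier
results are those of \v{C}ern\'y and Teixeira \cite{cerny}, who couple the
ranges of a finite chain and an iid sequence, with a union bound over states
involving the variances of the one-step densities, and of de Bernardini,
Gallesco and Popov \cite{bernardini}, who compare empirical measures when the
one-step densities are uniformly close to one. A related coupling for bounded
conditional densities is used in online learning (\cite{haghtalab}). Here the
transitions need not have densities, and the size of the state space does not
appear.

In summary, we reduce generalization for Markov chains to the independent case,
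at a cost which is additive in the mixing time, and we show that at fixed
accuracy this cost is the correct one for every finite chain.

\section{Notation and preliminaries}

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.
The space $\X$ is standard Borel, so conditional distributions exist and
densities of kernels can be chosen jointly measurable. For a finite signed
measure $\mu$ we write $\mu f=\int f\,d\mu$, and $|\mu|$ is the total mass of
its variation. For two measures, $\mu\wedge\mu'$ is the largest measure below
both.

Unless another starting state is specified, $\mathbf X=(X_t)_{t\ge0}$ is a
stationary process with values in $\X$ and marginal $\pi$. Its history is
$\mathcal H_t=\sigma(X_0,\dots,X_t)$ and its empirical measure is
$\pi_n=n^{-1}\sum_{t=1}^n\delta_{X_t}$. If it is a Markov chain, its kernel is
$P$.

A \emph{loss class} is a countable set $\F$ of measurable functions
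$f:\X\to[0,1]$. Countability only serves to make suprema measurable. We put
$\|\mu\|_\F=\sup_{f\in\F}|\mu f|\le|\mu|$ and
\[
D_n(\F)=\E\|\pi_n-\pi\|_\F .
\]
For $m>0$, $R_m(\F)$ is the same quantity for $\lceil m\rceil$ independent
observations from $\pi$. It is at most twice the Rademacher average. The class
has \emph{complexity} $d\ge1$ if $R_m(\F)\le\sqrt{d/m}$ for all $m$. A class of
VC-dimension $v\ge1$ has complexity $O(v)$ (\cite{vdv}).

We denote by $\Pi_\lambda$ a Poisson process of intensity $\lambda\pi$. Thus
$\Pi_\lambda=\sum_{i\le N}\delta_{Z_i}$, where the $Z_i$ are iid from $\pi$ and
$N$ is an independent Poisson variable of mean $\lambda$. We have
\begin{equation}\label{eq:poisson}
\E\|\Pi_\lambda-\lambda\pi\|_\F\le\lambda R_\lambda(\F)+3\sqrt\lambda .
\end{equation}
Indeed, for $\lambda<1$ the left side is at most $2\lambda$. For $\lambda\ge1$,
$\Pi_\lambda$ differs from
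$(\lambda/\lceil\lambda\rceil)\sum_{i\le\lceil\lambda\rceil}\delta_{Z_i}$ by
mass at most $|N-\lambda|+2$, which has mean at most $3\sqrt\lambda$.

\section{Occupation pairs and generalization}\label{sec:main}

\begin{definition}\label{def:pair}
Let $T,s\ge0$ and $\epsilon\in[0,1]$. We call $(T,s)$ an
$\epsilon$-occupation pair for $\mathbf X$ if there is a set $B$ with
$\pi(B)\ge1-\epsilon$ such that for all $t\ge0$ and $\ell\ge1$, almost surely,
for all measurable $A\subseteq B$,
\begin{equation}\label{eq:pair}
\sum_{j=1}^{\ell}\Pr\{X_{t+j}\in A\mid\mathcal H_t\}
\le(1+\epsilon)(\ell+T)\,\pi(A)+s .
\end{equation}
For a Markov chain the left side is $\sum_{j=1}^\ell P^j(x,A)$, and we require
the inequality for every state $x$. If $\epsilon=0$ and $B=\X$ we speak of an
occupation pair.
\end{definition}

The excess time in $A$ is thus divided into a part $T\pi(A)$, which is
negligible for small sets, and a part $s$, which may be concentrated on
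arbitrarily small sets. Integration over level sets shows that for bounded
$h\ge0$ vanishing outside $B$, which may depend on $\mathcal H_t$,
\begin{equation}\label{eq:pairh}
\sum_{j=1}^{\ell}\E[h(X_{t+j})\mid\mathcal H_t]
\le(1+\epsilon)(\ell+T)\,\pi h+s\|h\|_\infty .
\end{equation}
The number $\tau_d$ in (\ref{eq:taud}) is the least $s\ge1$ for which $(ds,s)$
is an occupation pair. Hence $d\tau_d\le T+ds$ for every occupation pair with
$s\ge1$. Also $\tau_d\le\tau\le(1+d)\tau_d$.

\medskip
\textbf{Example 1.} If
$\Pr\{X_{t+j}\in A\mid\mathcal H_t\}\le(1+\psi_j)\pi(A)+\varphi_j$ with
$\psi_j,\varphi_j\ge0$, then $(\sum_j\psi_j,\sum_j\varphi_j)$ is an occupation
pair. With $\psi_j=0$ this covers every $\varphi$-mixing process with summable
coefficients. For a Markov chain it gives $\tau\le2t_{\rm mix}$, where
$t_{\rm mix}\ge1$ is a time at which every row of $P^{t_{\rm mix}}$ is within
$1/4$ of $\pi$ in total variation.

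\textbf{Example 2.} A regime in $[r]$ is redrawn uniformly with probability
$\theta$ at each step. The observation consists of the regime and a fresh draw
from a distribution attached to it. Then
$P^j(x,A)\le(1+r(1-\theta)^j)\pi(A)$, so $(r/\theta,0)$ is an occupation pair
and $d\tau_d\le r/\theta+d$, whatever the distributions are.

\textbf{Example 3.} The perturbed rotation of \cite{maurer} moves one step
along a cycle of length $N$, except that with probability $\theta$ it jumps to
a uniform position. Here $P^j(x,A)-\pi(A)=(1-\theta)^j(\one_A(x+j)-\pi(A))$.
The partial sums of the last factor are at most $N\pi(A)$, so summation by
parts gives the pair $(N,0)$ for every $\theta$.

\medskip
The first part of our main result transfers uniform deviations from the
independent case. The second part transfers the faster rates available when the
empirical risk is small.

\begin{theorem}\label{thm:main}
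Let $\mathbf X$ be a stationary Markov chain with occupation pair $(T,s)$,
$s\ge1$. Let $\F$ be a loss class, $n\in\mathbb N$ and $m=n/(2s)$.

(i) We have
\[
D_n(\F)\le\sum_{r\ge1}2^{-r}R_{2^{-r}m}(\F)+20\sqrt{\frac{T+2s}{n}} .
\]

(ii) With $\lambda=m/8$,
\[
\E\sup_{f\in\F}\big(\pi f-16\,\pi_nf\big)
\le\E\sup_{f\in\F}\Big(\pi f-\frac2\lambda\,\Pi_\lambda f\Big)
+144\,\frac{T+2s}{n} .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
If $\F$ has complexity $d$, then $D_n(\F)\le39\sqrt{d\tau_d/n}$. For every
starting state and $\delta\in(0,1)$, inequality (\ref{eq:intro}) holds with
probability at least $1-\delta$.
\end{corollary}

\textbf{Remark 1.} In both parts of the theorem the first term refers to
independent data and does not contain $T$. The second term does not contain
$\F$. The pair $(0,\tau)$ gives back the multiplicative bound, without a
logarithmic factor. The empirical risk is the ordinary one, so a learner who
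minimizes it need not know $T$ or $s$.

\textbf{Remark 2.} For a class of VC-dimension $v\ge1$ the first term on the
right of (ii) is $O(v\ln(2+\lambda/v)/\lambda)$. To see this, condition on the
size of $\Pi_\lambda$, which is at least $3\lambda/4$ except with probability
$16/\lambda$, and use the relative deviation inequality of \cite{vapnik}. A
hypothesis with zero training error therefore has expected risk
\[
O\Big(\frac{T+vs\ln(2+n/(vs))}{n}\Big).
\]

\textbf{Remark 3.} The confidence term has to contain $\tau$. Take two states
which are exchanged with small probability $\theta$. A path of length
$2\lceil2/\theta\rceil$ is constant with probability close to $e^{-4}>0.01$,
and then the indicator of the other state has empirical loss $0$ and risk
$1/2$. With lag $\lceil2/\theta\rceil$ and $\delta=0.01$ this contradicts
Theorem 3.2 of \cite{maurer} as stated, whose proof interchanges conditioning
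on the immediate and on the lagged past. We use no result of that paper.

\medskip
The proof needs two lemmas, which are proved in Sections \ref{app:thin} and
\ref{app:complete}. The corollary is proved in Section \ref{app:conc}.

For $p\in(0,1]$ retain each time $t\ge1$ with probability $p$, independently of
the other times and of $\mathbf X$. Let $\sigma_1<\sigma_2<\cdots$ be the
retained times, $\sigma_0=0$ and $Y_i=X_{\sigma_i}$. The \emph{thinned process}
$\mathbf Y$ is stationary with marginal $\pi$. In the Markov case it has the
kernel
\begin{equation}\label{eq:Q}
Q=\sum_{j\ge1}p(1-p)^{j-1}P^j .
\end{equation}
Let $M$ be the number of retained times in $[n]$, let $m=pn$, and put
$\nu=\sum_{i=1}^M\delta_{Y_i}$. Then
\begin{equation}\label{eq:nu}
\E[\nu\mid\mathbf X]=m\pi_n,\qquad \E(M-m)^2\le m,\qquad
mD_n(\F)\le\E\|\nu-m\pi\|_\F,
\end{equation}
the last by Jensen's inequality.

\begin{lemma}\label{lem:thin}
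If $(T,s)$ is an $\epsilon$-occupation pair for $\mathbf X$, then $(pT,ps)$ is
one for $\mathbf Y$, with the same set $B$.
\end{lemma}

The second lemma is a version of the soft local time construction of
\cite{popov}. It counts the points which must be added to turn part of an
adapted sequence into a Poisson process.

\begin{lemma}\label{lem:complete}
Let $\rho$ be a probability measure on a standard Borel space $\Omega$, and let
$L\ge0$ be a bounded measurable function on $\Omega$. Let $W_1,\dots,W_N$ take
values in $\Omega\cup\{\partial\}$ and be adapted to a filtration
$(\mathcal G_i)$. Suppose that, on $\Omega$, the law of $W_i$ given
$\mathcal G_{i-1}$ has density $q_i$ with respect to $\rho$. Put
$G=\sum_i\xi_iq_i$, with iid standard exponential variables $\xi_i$ independent
of $\mathcal G_N$.

Then, on an extension of the probability space, there are a random set
$I\subseteq\{i:W_i\ne\partial\}$ and a point process $\Lambda$ such that
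$\sum_{i\in I}\delta_{W_i}+\Lambda$ is a Poisson process of intensity $L\rho$,
and $\E\Lambda g=\E\rho\big(g\,(L-G)_+\big)$ for all measurable $g\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Thin the chain with $p=1/(2s)$, so that $m=pn$, and put $k=1+pT$. Then
$k/m=(T+2s)/n$. We may assume $m\ge1$, since both claims are trivial otherwise.

\emph{Splitting.} By Lemma \ref{lem:thin}, $(k-1,1/2)$ is an occupation pair
for $Q$. In particular $Q(x,A)\le k\pi(A)+1/2$ for all $A$, so
$Q(x,\cdot)\wedge k\pi$ has mass at least $1/2$. Normalize this measure to a
probability $K(x,dy)=q(x,y)\pi(dy)$. Then $q\le2k$ and $Q=(K+J)/2$ for a Markov
kernel $J$.

As in the splitting technique of \cite{nummelin}, we introduce coins
$c_0,c_1,\ldots\in\{0,1\}$. The coin $c_i$ is fair given $Y_0,\dots,Y_i$ and
the earlier coins, and $Y_{i+1}$ is drawn from $K(Y_i,\cdot)$ if $c_i=1$ and
from $J(Y_i,\cdot)$ otherwise. The coins are adjoined to our probability space
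by drawing them from their conditional law given $\mathbf Y$. No independence
between them and $M$ will be used.

Fix $N\in\mathbb N$. Every index $0\le i<N$ with $c_i=1$ opens a \emph{block}
$(Y_{i+1},\dots,Y_{i'})$, where $i'$ is the next index with $c_{i'}=1$. List
these observed blocks as $W_1,W_2,\dots$, and pad the list with $\partial$ to
length $N$. Let $\rho$ be the law of a path $\omega=(\omega_1,\dots,\omega_l)$
of the kernel $J$, with $\omega_1\sim\pi$ and an independent length which
equals $l\ge1$ with probability $2^{-l}$. Given the past up to $(Y_i,c_i)$, a
block opened at $i$ has density $q(Y_i,\omega_1)$ with respect to $\rho$. So
Lemma \ref{lem:complete} applies to the blocks. Its function $G$ depends only
on $y=\omega_1$, and $G(y)$ has the law of
$\sum_{i=0}^{N-1}c_i\xi_i\,q(Y_i,y)$.

\emph{The variance of $G$.} Let $w(y)=\int q(x,y)\pi(dx)$ be the density of
$\pi K$. Then $\pi w=1$, and $w\le2$ almost everywhere, because $\pi K\le2\pi$.
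Fix $y$ with $w=w(y)\le2$ and put $h=q(\cdot,y)$, so that $\pi h=w$ and
$\pi h^2\le2kw$. In law,
\[
G(y)-\frac{Nw}2=\sum_{i<N}\Big(c_i\xi_i-\frac12\Big)h(Y_i)
+\frac12\sum_{i<N}\big(h(Y_i)-w\big).
\]
The first sum is a martingale with second moment
$\frac34N\pi h^2\le\frac32Nkw$. For the second, (\ref{eq:pairh}) gives
$\sum_{j=1}^\ell(Q^jh-w)\le(k-1)w+k\le3k$ for all $\ell$. Expanding the square,
\[
\E\Big(\sum_{i<N}(h(Y_i)-w)\Big)^2\le N\pi h^2+2N\cdot3kw\le8Nkw .
\]
Since $(\sqrt{3/2}+\sqrt2)^2<7$, for almost every $y$ we have
\begin{equation}\label{eq:var}
\E G(y)=Nw(y)/2,\qquad \operatorname{Var}G(y)\le7Nk\,w(y).
\end{equation}

\emph{Reading the blocks backwards.} Apply Lemma \ref{lem:complete} with
$L(\omega)=\beta w(\omega_1)$, where $\beta>0$. By discarding some observed
blocks and adding new ones we get a Poisson process of blocks, whose first
entries have intensity $\beta\pi K$. The expected number of added blocks is
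\[
a=\int\E\big(\beta w(y)-G(y)\big)_+\,\pi(dy).
\]
They have $2a$ entries in expectation, because under $\rho$ the length has mean
$2$ and is independent of $\omega_1$.

From every block of this Poisson process with at least $r$ entries take the
$r$-th entry from the end. These points form a Poisson process $\Pi^{(r)}$ on
$\X$ with intensity
\begin{equation}\label{eq:backwards}
\beta\sum_{l\ge0}2^{-(l+r)}\pi KJ^l=2^{1-r}\beta\,\pi .
\end{equation}
The equality follows by iterating $\pi=(\pi K+\pi J)/2$. So each $\Pi^{(r)}$ is
a Poisson sample from $\pi$ itself. Different $\Pi^{(r)}$ are dependent, which
will not matter.

(i) Take $N=\lceil m\rceil\le2m$ and $\beta=m/2$. As $\beta w\le\E G$,
(\ref{eq:var}) gives
\[
a\le\frac12\int\sqrt{7Nkw}\,d\pi\le\frac12\sqrt{14mk}.
\]
In expectation the observed blocks have $N$ entries and the Poisson blocks have
$m$, so the discarded blocks have $N-m+2a\le1+2a$.

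Let $i_0$ be the first index with $c_{i_0}=1$, and let $i_1$ be the first such
index which is at least $N$. The observed blocks consist of the $Y_i$ with
$i_0<i\le i_1$. This index set differs from $[M]$ in at most $i_0+|i_1-M|$
elements, a number with mean at most $3+\sqrt m$. Altogether
\[
\E\Big|\nu-\sum_{r\ge1}\Pi^{(r)}\Big|\le4a+4+\sqrt m\le12.5\sqrt{mk}.
\]
By (\ref{eq:nu}), (\ref{eq:backwards}), the triangle inequality and
(\ref{eq:poisson}),
\[
mD_n(\F)\le12.5\sqrt{mk}
+\sum_{r\ge1}\Big(2^{-r}m\,R_{2^{-r}m}(\F)+3\sqrt{2^{-r}m}\Big).
\]
Since $3\sum_{r\ge1}2^{-r/2}<7.5$, division by $m$ proves (i).

(ii) Take $N=\lceil m/2\rceil$ and $\beta=\lambda=m/8\le N/4$. Then $\Pi^{(1)}$
has the law of $\Pi_\lambda$. We use $(x-u)_+\le x^2/(4u)$ for $u>0$. With
$x=\E G-G$ and $u=Nw/4$ it gives $a\le7k$, by (\ref{eq:var}). It also gives
$\E(m/2-M)_+\le1/2$.

All observed blocks except the last end at an index below $m/2$. Hence at most
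$1+(m/2-M)_+$ of them end at an index above $M$. It follows that
$\Pi^{(1)}\le\nu+\nu'$ for a point process $\nu'$ with
$\E|\nu'|\le7k+3/2\le9k$. For every $f\in\F$,
\[
\pi f-\frac{16}m\,\nu f\le\pi f-\frac2\lambda\,\Pi^{(1)}f+\frac{16}m|\nu'| .
\]
Take the supremum and the expectation, and apply Jensen's inequality on the
left, using $\E[\nu\mid\mathbf X]=m\pi_n$.
\end{proof}

\section{Occupation pairs and general processes}

The Markov property was used to describe the law of a block. Without it we can
thin the process more strongly and discard the part of each transition which
has no bounded density. The error term becomes larger, but it is still small
once $m$ is large and $n$ is large compared to $T+ms$. We can also allow an
exceptional set.

\begin{theorem}\label{thm:general}
Let $\mathbf X$ be a stationary process with $\epsilon$-occupation pair
$(T,s)$. For all integers $1\le m\le n$ and every loss class $\F$,
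\[
D_n(\F)\le R_m(\F)+11\sqrt{\epsilon+\frac{T+ms}n+\frac1m}\ .
\]
\end{theorem}

\begin{proof}
Denote the square root by $\theta$. Thin with $p=m/n$ and put
$k=(1+\epsilon)(1+pT)$. We may assume $ps\le1$. Let $\mu_i$ be the law of $Y_i$
given $Y_0,\dots,Y_{i-1}$. Let $q_i$ be the $\pi$-density of
$\mu_i|_B\wedge k\pi$, chosen with $0\le q_i\le k\one_B$. By Lemma
\ref{lem:thin}, $\mu_i(A)\le k\pi(A)+ps$ for $A\subseteq B$. So
\[
\pi q_i\le1,\qquad\E\,\pi q_i\ge\pi(B)-ps\ge1-\epsilon-ps .
\]
Using independent randomization, let $W_i=Y_i$ with probability
$\frac{d(q_i\pi)}{d\mu_i}(Y_i)$, and let $W_i=\partial$ otherwise. Then
$W_1,\dots,W_m$ satisfy the hypothesis of Lemma \ref{lem:complete} with
$\rho=\pi$ and densities $q_i$.

Let $\Gamma=\sum_{i=1}^mq_i$. For $j\ge i$ we have $\pi(q_iq_j)\le\mu_jq_i$,
and hence $\E\,\pi(q_iq_j)\le\E\,q_i(Y_j)$. By (\ref{eq:pairh}) for the thinned
process at time $i-1$,
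\[
\sum_{j=i}^m\E\,q_i(Y_j)\le(1+\epsilon)(m-i+1+pT)+psk
\le(1+\epsilon)(m-i)+2k .
\]
Therefore $\E\,\pi(\Gamma^2)\le(1+\epsilon)m^2+4mk$, and
\[
\E\,\pi\big((\Gamma-m)^2\big)\le(3\epsilon+2ps)m^2+4mk .
\]
Given the $q_i$, the function $G=\sum_i\xi_iq_i$ has pointwise mean $\Gamma$
and variance $\sum_iq_i^2$, whose integral is at most $mk$. Since
$k/m\le2(1/m+T/n)$, we obtain
\[
a:=\E\,\pi\big((m-G)_+\big)\le m\sqrt{3\epsilon+2ps+5k/m}
\le\sqrt{10}\,m\theta .
\]
Apply Lemma \ref{lem:complete} with $L=m$ to get a copy of $\Pi_m$. In
expectation $a$ points are added, so $m-a$ of the points $Y_1,\dots,Y_m$ are
used and $a$ are not. Consequently
\begin{equation}\label{eq:coupling}
\E|\nu-\Pi_m|\le2a+\sqrt m\le(2\sqrt{10}+1)\,m\theta .
\end{equation}
The claim follows from (\ref{eq:nu}), (\ref{eq:poisson}) and
$2\sqrt{10}+4<11$.
\end{proof}

In Example 1, with nonincreasing $\psi_j$, the subsequence $(X_{bt})_t$ has the
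pair $(b^{-1}\sum_j\psi_j,\sum_i\varphi_{ib})$. For $n=bm$ we can apply the
theorem to each of the $b$ interlaced subsequences of length $m$ and obtain
\[
D_n(\F)\le R_{n/b}(\F)
+11\sqrt{\frac{b+\sum_j\psi_j}{n}+\sum_{i\ge1}\varphi_{ib}}\ .
\]
This resembles a blocking bound, but the spacing $b$ only has to make the
$\varphi_j$ small. The $\psi_j$ may decay on a much longer time scale.

\section{The converse}\label{sec:converse}

Let $n(m,\eta)$ be the least $n\ge m$ such that, for every loss class,
\begin{equation}\label{eq:worth}
R_m(\F)\le\eta/2\quad\Longrightarrow\quad D_n(\F)\le\eta ,
\end{equation}
with $n(m,\eta)=\infty$ if there is none. This is the length of path which is
worth $m$ independent observations at accuracy $\eta$. A deep trap of very
small measure can make $\tau_m$ large while a stationary path hardly ever meets
it. We therefore let $\tau_m(\epsilon)$ be the infimum of all $s\ge1$ for which
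$(ms,s)$ is an $\epsilon$-occupation pair. A finite chain is called
\emph{transitive} if $\pi$ is uniform and $P$ is preserved by a transitive
group of permutations.

\begin{theorem}\label{thm:converse}
There is a universal constant $C$ with the following property. Let $\mathbf X$
be a stationary Markov chain on a finite set, with $\pi(x)>0$ for all $x$. Let
$0<\eta\le2^{-24}$ and let $m\ge256\,\eta^{-4}$ be an integer.

(i) We have
\[
C^{-1}\eta^4\,m\,\tau_m(8\eta^{1/4})\ \le\ n(m,\eta)\ \le\
C\eta^{-2}\,m\,\tau_m(\eta^2/C).
\]

(ii) If the chain is transitive, then
$C^{-1}\eta^4m\tau_m\le n(m,\eta)\le C\eta^{-2}m\tau_m$.
\end{theorem}

Together with (\ref{eq:coupling}), the theorem shows that the mechanism behind
our upper bounds is the only possible one. If a path generalizes like $m$
independent observations, then a random subsample of a path longer by a factor
depending only on $\eta$ can be coupled with $\Pi_m$ so that, in expectation,
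they differ in $O(\eta^{1/8}m)$ points.

For the lower bound we test (\ref{eq:worth}) on two classes. The first shows
that a thinned chain has a bounded transition density, up to a small remainder.
The second shows that the time averages of this density are nearly constant.
Part (ii) is proved in Section \ref{app:transitive}.

\begin{proof}[Proof of Theorem \ref{thm:converse} (i)]
For the upper bound use Theorem \ref{thm:general} with $\epsilon=\eta^2/C$ and
the pair $(ms,s)$, where $s=\tau_m(\epsilon)$. If $n\ge C\eta^{-2}ms/2$, its
last term is at most $11\sqrt{5\eta^2/C+\eta^4/256}$, which is below $\eta/2$
for large $C$.

For the lower bound let $n=n(m,\eta)<\infty$ and put
\[
\alpha=\eta/2,\quad\epsilon=\eta^{1/4}\le1/64,\quad k=\alpha^2m,\quad
H=\lfloor\alpha^4m/16\rfloor\ge1,\quad b=\lceil n/H\rceil .
\]
We will show that $(n,2b)$ is an $8\epsilon$-occupation pair. This suffices,
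because $s=2048\,n/(\eta^4m)$ satisfies $2b\le s$ and $n\le ms$, so that
$\tau_m(8\epsilon)\le s$. Let $Q$ be the kernel (\ref{eq:Q}) with $p=1/b$, and
define
\[
h_y(x)=\frac{Q(x,y)}{\pi(y)}\wedge k .
\]
Then $\pi h_y\le1$ for all $y$.

\emph{Step 1: the truncation loses little mass.} We claim that
\begin{equation}\label{eq:defect}
\Delta:=\sum_y\pi(y)(1-\pi h_y)
=\sum_{x,y}\pi(x)\big(Q(x,y)-k\pi(y)\big)_+\le3\eta .
\end{equation}
Write $x\to y$ if $Q(x,y)>k\pi(y)$, and let
$a_j=\Pr\{X_i\to X_j\text{ for all }0\le i<j\}$. By stationarity $a_j$ is
nonincreasing. Put $\bar a=b^{-1}\sum_{j=1}^ba_j$. Fix $x,y$, and let $\sigma$
be the first $i\ge0$ at which $X_i\to y$ fails. By the strong Markov property
\[
\sum_{j\ge1}p(1-p)^{j-1}\Pr{}_x\{X_j=y,\ \sigma<j\}
=\E_x\big[(1-p)^\sigma Q(X_\sigma,y);\ \sigma<\infty\big]\le k\pi(y).
\]
So the same sum with $\sigma\ge j$ is at least $(Q(x,y)-k\pi(y))_+$. Summing
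over $y$ and averaging over $x$ gives
\[
\Delta\le\sum_{j\ge1}p(1-p)^{j-1}a_j\le\bar a+a_b\le2\bar a .
\]

Let $E$ be the set of pairs $(x,y)$ such that $x\to y$, or $y\to x$, or $x=y$
and $\pi(x)<1/k$. Then $(\pi\otimes\pi)(E)\le3/k$. Call $A$ a clique if
$A\times A\subseteq E$, and let $\F_1$ consist of the indicators of unions of
at most $H$ cliques. These cliques can be taken disjoint, so by the
Cauchy--Schwarz inequality
\[
(\mu f)^2\le H\,(\mu\otimes\mu)(E)
\]
for every $f\in\F_1$ and every probability measure $\mu$. If $\mu$ is the
empirical measure of $m$ independent observations, then
$\E(\mu\otimes\mu)(E)\le3/k+1/m\le4/k$. As $H/k\le\alpha^2/16$, both
$\E\max_{\F_1}\mu f$ and $\max_{\F_1}\pi f$ are at most $\alpha/2$. Thus
$R_m(\F_1)\le\alpha$, and (\ref{eq:worth}) gives
$\E\max_{\F_1}\pi_nf\le\eta+\alpha/2$.

Now divide $[n]$ into at most $H$ intervals $(t_0,t_0+b]$, the last possibly
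shorter. In each interval, the points $X_t$ with $X_i\to X_t$ for all
$t_0\le i<t$ form a clique. For the diagonal pairs note that $X_{t-1}\to X_t$
implies $\pi(X_t)<1/k$. Since $a_j$ is nonincreasing, the expected number of
these times in $[n]$ is at least $n\bar a$. Hence $\bar a\le\eta+\alpha/2$,
which proves (\ref{eq:defect}).

\emph{Step 2: time averages of $h_y$.} Let $\F_2$ consist of the functions
$\sum_{y\in A}\pi(y)h_y$ with $A\subseteq\X$. They take values in $[0,1]$.
Since $\pi h_y^2\le k$, we have
$R_m(\F_2)\le\sum_y\pi(y)\sqrt{k/m}=\alpha$. Apply (\ref{eq:worth}), and in the
supremum choose $A=\{y:\pi_nh_y>\pi h_y\}$. This gives
\begin{equation}\label{eq:flat}
\sum_y\pi(y)\eta_y\le\eta,\qquad\text{where }\eta_y=\E(\pi_nh_y-1)_+ .
\end{equation}

\emph{Step 3: a bound from every starting state.} Let
$N=n-\lceil\epsilon n\rceil$ and fix $y$. Call $x$ good if
$\Pr_x\{\sum_{j=1}^Nh_y(X_j)>n\}\le\epsilon$. Let $h'_y$ equal $h_y$ on good
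states and $0$ elsewhere. On every path
\[
\sum_{t=1}^{n-N}h_y(X_t)\,\one\Big\{\sum_{j=t+1}^{t+N}h_y(X_j)>n\Big\}
\le\Big(\sum_{t=1}^nh_y(X_t)-n\Big)_+ ,
\]
as one sees by considering the last $t$ for which the indicator is nonzero.
Taking expectations gives $\pi(h_y-h'_y)\le\eta_y/\epsilon^2$. With
(\ref{eq:defect}) and (\ref{eq:flat}) we get
\begin{equation}\label{eq:defect2}
\sum_y\pi(y)(1-\pi h'_y)\le3\epsilon^4+\epsilon^2\le2\epsilon^2 .
\end{equation}

Next we use a renewal argument in the manner of \cite{khasminskii}. Let
$U=\max_x\E_x\sum_{j=0}^Nh'_y(X_j)$. Nothing is accumulated before the first
visit to a good state, so it is enough to bound this expectation for good $x$.
Let $\sigma$ be the first $j$ with $\sum_{i=1}^jh_y(X_i)>n$. The terms before
$\sigma$ contribute at most $k+n$. The others contribute at most
$\Pr_x\{\sigma\le N\}\,U\le\epsilon U$ in expectation. Since $k\le\epsilon n$,
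it follows that $U\le n(1+\epsilon)/(1-\epsilon)$. Cutting $[\ell]$ into
intervals of length $N+1\ge(1-\epsilon)n$, we find for all $\ell$
\[
\sum_{j=1}^\ell P^jh'_y\le\frac{\ell+N}{N+1}\,U
\le\frac{1+\epsilon}{(1-\epsilon)^2}\,(\ell+n).
\]
Finally let $g_y=h'_y$ if $\pi h'_y\ge1-\epsilon$, and $g_y=0$ otherwise. Then
$1-\pi g_y\le(1-\pi h'_y)/\epsilon$. Using
$(1+\epsilon)/(1-\epsilon)^3\le1+8\epsilon$ and (\ref{eq:defect2}), we have
\begin{equation}\label{eq:g}
\sum_{j=1}^\ell P^jg_y\le(1+8\epsilon)(\ell+n)\,\pi g_y,
\qquad\sum_y\pi(y)(1-\pi g_y)\le2\epsilon .
\end{equation}

\emph{Step 4: from the $g_y$ to arbitrary sets.} Put $K(x,y)=g_y(x)\pi(y)$ and
$J=Q-K$. These matrices are nonnegative, and $\pi J\one\le2\epsilon$ by
(\ref{eq:g}). So $B=\{x:J\one(x)\le1/2\}$ has measure at least $1-4\epsilon$.

For $A\subseteq B$ let $v=\sum_{l\ge0}J^l\one_A$. Then $v\le2$, because the map
$u\mapsto\one_A+Ju$ preserves the bound $0\le u\le2$. Let
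$V=\sum_{j\ge0}(1-p)^jP^jv$. Then $0\le V\le2b$ and $V-PV=v-Qv$. Therefore
\[
\one_A=v-Jv=Kv+V-PV,\qquad Kv=\sum_y\pi(y)v(y)\,g_y .
\]
In particular $\pi Kv=\pi(A)$. Now apply $\sum_{j=1}^\ell P^j$. The terms with
$V$ telescope, and (\ref{eq:g}) applies to each $g_y$. We obtain, for all $x$
and $\ell$,
\[
\sum_{j=1}^\ell P^j(x,A)\le(1+8\epsilon)(\ell+n)\,\pi(A)+2b .\qedhere
\]
\end{proof}

\section{Exit times}\label{sec:exit}

To use these results we need to estimate $\tau_d$. For a Markov chain and an
integer $k\ge2$ let
\[
e_k=\max\Big\{1,\ \sup_{x}\sup_{\pi(A)\le1/k}
\E_x\min\{j\ge0:X_j\notin A\}\Big\}.
\]
The following is proved in Section \ref{app:exit}.

\begin{theorem}\label{thm:exit}
For every Markov chain with invariant distribution $\pi$ and every
$d\in\mathbb N$:

(i) $d\tau_d\le4\big(\tau+\sum_{k=2}^de_k\big)$.

(ii) $ke_k\le36\,d\tau_d$ for $2\le k\le d$. In particular $e_k\le36\,\tau$.
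\end{theorem}

By (ii) and $\tau\le2d\tau_d$, the sum in (i) overestimates $d\tau_d$ by at
most a factor of order $\ln(2d)$.

\medskip
\textbf{Metastable chains.} Suppose that for some $b,r\in\mathbb N$
\begin{equation}\label{eq:wells}
P^b(x,A)\le r\pi(A)+1/4\quad\text{for all }x\text{ and }A .
\end{equation}
This holds if, after $b$ steps from any state, the chain is within $1/4$ of a
mixture of conditional distributions $\pi(\cdot\mid W)$ on regions with
$\pi(W)\ge1/r$. Nothing is assumed about the passage between the regions. For
$k\ge4r$, (\ref{eq:wells}) gives $e_k\le2b$, so
\[
d\tau_d=O(r\tau+bd).
\]
By Corollary \ref{cor:main}, accuracy $\eta$ and confidence $1-\delta$ are
reached after $O\big((bd+r\tau+\tau\ln(1/\delta))/\eta^2\big)$ observations.

As an instance, take the Glauber dynamics of the mean-field Ising model with an
odd number $N$ of spins, no external field, and a fixed temperature below the
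critical one. The bottleneck at zero magnetization makes $\tau$ exponential in
$N$. If every configuration is identified with its negative, the chain mixes in
$b=O(N\ln N)$ steps; this is the restricted dynamics of \cite{llp}. Hence
\[
P^b(x,A)\le\pi\big(A\cup(-A)\big)+1/4\le2\pi(A)+1/4,
\]
and $d\tau_d=O(\tau+dN\ln N)$. At fixed accuracy, even a class of exponential
complexity $d\le\tau/(N\ln N)$ needs only a bounded number of mixing times. A
blocking argument extracts a bounded number of independent blocks from such a
path.

\medskip
\textbf{Diffusive chains.} A gap between two time scales is not required. For
the lazy simple random walk on $(\mathbb Z/L\mathbb Z)^\kappa$, with $\kappa$
fixed, $\tau$ is of order $L^2$. The Fourier expansion of the kernel gives
$P^j(x,y)-\pi(y)\le Cj^{-\kappa/2}e^{-cj/L^2}$, with constants depending on
$\kappa$. Therefore
\[
\frac{P^j(x,A)-\pi(A)}{1+d\pi(A)}
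\le\min\Big\{1,\ \frac{CL^\kappa}{d}\,j^{-\kappa/2}e^{-cj/L^2}\Big\}.
\]
Split the sum over $j$ at $L^2d^{-2/\kappa}$. In place of $dL^2$ we obtain
\[
d\tau_d=\begin{cases}
O(d+L^2)&\kappa=1,\\
O(d+L^2\ln(2d))&\kappa=2,\\
O(d+L^2d^{1-2/\kappa})&\kappa\ge3 .
\end{cases}
\]
The loss functions need not be regular in the geometry of the torus.

\section{Conclusion and limitations}

We have shown that the cost of dependence is governed by excess occupation
times of small sets. For Markov chains the resulting comparison with
independent data
\begin{itemize}
\item holds for all bounded loss classes and the ordinary empirical risk,
\item adds the mixing time to the sample complexity, and multiplies the
complexity of the class only by an average of exit times from small sets,
\item needs no reversibility, aperiodicity or geometric structure, and
\item has a converse for every finite chain.
\end{itemize}
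It has the following limitations.
\begin{itemize}
\item The quantities $\tau_d$ are properties of the process, and we do not
estimate them from the sample.
\item The converse concerns uniform deviations over all classes. It is not a
lower bound for a given class or for every learning algorithm, and its
dependence on the accuracy does not match that of the upper bound.
\item Without the Markov property we prove only the weaker Theorem
\ref{thm:general}, and no converse.
\end{itemize}

\appendix

\section{Remaining proofs}

\subsection{Thinning}\label{app:thin}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Condition on $\sigma_0,\dots,\sigma_i$, with $\sigma_i=t$, and on
$\mathcal H_t$. Independently of $\mathbf X$, the time $t+j$ is one of
$\sigma_{i+1},\dots,\sigma_{i+\ell}$ with probability
$a_j=p\Pr\{\mathrm{Bin}(j-1,p)<\ell\}$. This sequence is nonincreasing, with
$a_1=p$ and $\sum_ja_j=\ell$. For $A\subseteq B$ put
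$u_j=\Pr\{X_{t+j}\in A\mid\mathcal H_t\}$. The expected number of visits of
$Y_{i+1},\dots,Y_{i+\ell}$ to $A$ is
\[
\sum_ja_ju_j=\sum_{l\ge1}(a_l-a_{l+1})\sum_{j\le l}u_j
\le(1+\epsilon)(\ell+pT)\,\pi(A)+ps ,
\]
by (\ref{eq:pair}). The inequality is preserved when we condition only on
$Y_0,\dots,Y_i$. For a Markov chain the computation holds from every state.
\end{proof}

\subsection{Completion to a Poisson process}\label{app:complete}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Let $G_i=\sum_{j\le i}\xi_jq_j$ and
$I=\{i:W_i\ne\partial,\ G_i(W_i)<L(W_i)\}$. Given $\mathcal G_N$ and the
$\xi_i$, let $\Lambda$ be a Poisson process of intensity $(L-G)_+\rho$. The
formula for $\E\Lambda g$ is then clear.

Fix a measurable $h\ge0$ and put $\phi=1-e^{-h}$. We claim that
\[
Z_i=\exp\Big(-\sum_{j\in I,\,j\le i}h(W_j)+\rho\big(\phi\,(G_i\wedge L)\big)\Big)
\]
is a martingale. Condition on $\mathcal G_{i-1}$ and $\xi_1,\dots,\xi_{i-1}$,
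and define
\[
a(u)=\rho\Big(\phi\,\big((G_{i-1}+uq_i)\wedge L-G_{i-1}\wedge L\big)\Big).
\]
This function is bounded and absolutely continuous, with $a(0)=0$ and
$a'(u)=\rho(\phi\,q_i\one\{G_{i-1}+uq_i<L\})$ almost everywhere. Given also
$\xi_i=u$, the mean of $\exp(-h(W_i)\one\{i\in I\})$ is $1-a'(u)$. So the
conditional mean of $Z_i/Z_{i-1}$ is
\[
\int_0^\infty e^{a(u)-u}\big(1-a'(u)\big)\,du=1 .
\]
Thus $\E Z_N=1$. The conditional mean of $e^{-\Lambda h}$ is
$\exp(-\rho(\phi\,(L-G\wedge L)))$. Therefore
\[
\E\exp\Big(-\sum_{i\in I}h(W_i)-\Lambda h\Big)
=e^{-\rho(\phi L)}\,\E Z_N=e^{-\rho(\phi L)},
\]
which is the Laplace functional of a Poisson process of intensity $L\rho$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}\label{app:conc}

Apply Theorem \ref{thm:main} (i) with the pair $(d\tau_d,\tau_d)$. This gives
\[
D_n(\F)\le\Big(\sqrt2\sum_{r\ge1}2^{-r/2}+20\sqrt3\Big)\sqrt{\frac{d\tau_d}n}
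\le39\sqrt{\frac{d\tau_d}n}\, .
\]
For (\ref{eq:intro}) we may assume $\sqrt{d\tau_d/n}\le1/40$. Since
$\tau\le2d\tau_d$, we then have $n\ge\tau$ and $10\tau/n\le\sqrt{d\tau_d/n}$.
We use a bounded difference argument as in \cite{paulin}, with a shift-coupling
(\cite{aldous}) to allow for periodicity.

Let $\ell=\lceil4\tau\rceil\le5\tau$. Every row of
$\ell^{-1}\sum_{j=1}^\ell P^j$ is within $1/4$ of $\pi$ in total variation. Run
two copies of the chain, from different states, in rounds. In each round each
copy makes its own uniformly distributed number of steps in $[\ell]$, and the
two segments are coupled so that their endpoints agree with probability at
least $1/2$. After the first success the copies make the same moves. If they
have made $\sigma$ and $\sigma'$ steps by then, we have
$\E\max\{\sigma,\sigma'\}\le2\ell\le10\tau$. Two initial pieces of equal length
share all but at most $\max\{\sigma,\sigma'\}$ of their points. So for every
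signed measure $\mu$ and every $u$, the function
\[
x\mapsto\E_x\Big\|\mu+\sum_{t=1}^u\delta_{X_t}\Big\|_\F
\]
has oscillation at most $10\tau$.

In particular $\E_x\|\pi_n-\pi\|_\F\le D_n(\F)+10\tau/n\le40\sqrt{d\tau_d/n}$
for every $x$. Now reveal the path in at most $2n/\tau$ pieces, each of length
at most $\lceil\tau\rceil\le2\tau$. Every increment of the Doob martingale of
$n\|\pi_n-\pi\|_\F$ has conditional range at most $12\tau$. By the
Hoeffding--Azuma inequality this variable exceeds its mean by $z$ with
probability at most $\exp(-z^2/(144n\tau))$. This proves (\ref{eq:intro}).
\qed

\subsection{Transitive chains}\label{app:transitive}

\begin{proof}[Proof of Theorem \ref{thm:converse} (ii)]
Clearly $\tau_m(\epsilon)\le\tau_m$. Since $8\eta^{1/4}\le1/8$, it suffices to
show $\tau_m\le136\,\tau_m(\epsilon)$ for $\epsilon\le1/8$.

Let $(T,s)=(ms,s)$ be an $\epsilon$-occupation pair with $s\ge1$ and set $B$.
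Every image $\gamma B$ under the group can be used in place of $B$. For an
arbitrary set $A$ apply (\ref{eq:pair}) to $A\cap\gamma B$, average over
$\gamma$, and divide by $\pi(B)$. This gives
\[
\sum_{j=1}^\ell P^j(x,A)\le(1+\epsilon)(\ell+T)\,\pi(A)+2s .
\]
Let $\ell_0=\lceil16(T+s)\rceil$. Then every row of
$\bar P=\ell_0^{-1}\sum_{i=1}^{\ell_0}P^i$ is within $1/4$ of $\pi$.

Fix $\ell$ and $A$ and put $u=\sum_{j=1}^\ell(P^j\one_A-\pi(A))$. As $\pi u=0$,
we have $\|\bar Pu\|_\infty\le\|u\|_\infty/2$. For $i\le\ell_0$,
\[
|u-P^iu|=\Big|\sum_{j=1}^iP^j\one_A-P^\ell\sum_{j=1}^iP^j\one_A\Big|
\le2(\ell_0+T)\,\pi(A)+2s .
\]
The same bound holds for $|u-\bar Pu|$, so
$\|u\|_\infty\le4(\ell_0+T)\pi(A)+4s$. Since $\ell_0+T\le34ms$, we get
$\tau_m\le136s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exit}}\label{app:exit}

(i) We may assume that the right side is finite. Define
\[
Z(v)=\sup\Big\{\sum_{j=1}^\ell\big(P^jh(x)-\pi h\big):\
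x\in\X,\ \ell\ge1,\ 0\le h\le1,\ \pi h\le v\Big\},
\]
a time-summed analogue of the curve of Lov\'asz and Simonovits \cite{lovasz}.
Then $Z(v)\le\tau$. Taking $h=\one_A/\max\{1,d\pi(A)\}$ shows that
$\tau_d\le\max\{1,Z(1/d)\}$. We claim that for $2\le k\le d$
\begin{equation}\label{eq:recursion}
Z\Big(\frac1{2k}\Big)\le\frac12Z\Big(\frac1k\Big)+\frac{e_k}2 .
\end{equation}

Let $0\le h\le1$ with $\pi h\le1/(2k)$. We flatten $h$ to height $1/2$, as in
the divisible sandpile (\cite{levine}). Put $u_0=0$ and
$u_{l+1}=(h-1/2+Pu_l)_+$. These functions are bounded and increase with $l$.
The function
\[
h+Pu_l-u_{l+1}=(h+Pu_l)\wedge\tfrac12
\]
is nonnegative, has integral at most $\pi h$, and equals $1/2$ on
$A=\{u_{l+1}>0\}$. So $\pi(A)\le1/k$. On $A$ we have $u_{l+1}\le1/2+Pu_{l+1}$.
Iterating this up to the exit time from $A$ gives $u_{l+1}\le e_k/2$.

The limit $u=\lim_lu_l$ therefore satisfies $0\le u\le e_k/2$ and $h=h'+u-Pu$,
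where $h'=(h+Pu)\wedge\frac12$. Then $\pi h'=\pi h$, and
\[
\sum_{j=1}^\ell(P^jh-\pi h)=\sum_{j=1}^\ell(P^jh'-\pi h')+Pu-P^{\ell+1}u .
\]
Since $2h'$ is admissible for $Z(1/k)$, this proves (\ref{eq:recursion}).

The case $d=1$ is immediate. Otherwise let $2^I\le d<2^{I+1}$ with $I\ge1$. By
(\ref{eq:recursion}) and the monotonicity of $e_k$,
\[
dZ(1/d)\le2\cdot2^IZ(2^{-I})
\le2\Big(2\tau+\sum_{i=1}^{I-1}2^ie_{2^i}\Big)
\le4\Big(\tau+\sum_{k=2}^de_k\Big).
\]
The right side is also at least $d$, which proves (i).

(ii) Let $\pi(A)\le1/k$ and $\ell=\lceil8d\tau_d/k\rceil\le9d\tau_d/k$. For
every $x$,
\[
\Pr{}_x\{X_1,\dots,X_\ell\in A\}\le\frac1\ell\sum_{j=1}^\ell P^j(x,A)
\le\frac1k+\frac{(1+d/k)\tau_d}{\ell}\le\frac34 .
\]
So the expected exit time is at most $4\ell\le36\,d\tau_d/k$. The last
assertion is the case $d=k$, together with $\tau_k\le\tau$. \qed

\end{document}
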